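# A Sharp Threshold for Adversarial Spectrum Monitoring with Overlapping Detections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectrum monitor learns quickly when observations made under one strategy also inform it about other strategies. This is well understood if rewards add across channels. We determine how much of the benefit survives when a malicious user can be heard by several radios but is caught only once. The monitor faces an oblivious adversary, pays switching costs, and sees which radios heard each user. It competes with the best of $S$ listed strategies, each watching a fraction $1/C$ of the channels.

For perfect detectors, we design an algorithm that earns $1-1/e$ times the best reward over $T$ timeslots, up to an expected error of $O((C\ln S)^{1/3}T^{2/3})$. It therefore learns in $O(C\ln S)$ timeslots, however many channels there are. We then prove that any larger constant fraction requires $\Omega(S/\ln C)$ timeslots on a network with $C^S$ channels, for every large integer $C$ and $3\le S\le\exp(C^{1/3}/\ln^4C)$. Up to logarithmic factors, this is the cost of testing the strategies one by one. The lower bound is information-theoretic and holds for one stationary user without switching costs.

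We find the corresponding threshold for every concave detection rule. With independent detectors of detection probability $p_d$, and $\kappa\ge1$ times as many radios as a listed strategy uses, it equals $\min\{1,(1-e^{-\kappa p_d})/p_d\}$.

## I. Introduction

Shared spectrum works only if its rules are enforced. A regulator cannot listen everywhere, so it must learn where malicious users (MUs) tend to transmit. Li, Yang, Lin, Li and Tang [1] cast this task as an adversarial bandit problem with switching costs and obtained weak regret $O(T^{2/3})$.

Their two bounds depend very differently on the number $S$ of strategies. The bound for SpecWatch-II contains $(S\ln S)^{1/3}$, the price of treating strategies as unrelated arms. The bound for SpecWatch-III depends on $S$ only through $\ln S$. This saving rests on additivity: observing one channel reveals its contribution to every strategy that contains it.

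They also suggest handling mobility by adding locations to the strategy space. Once locations are included, one transmission can be heard at several places, and hearing it twice is not worth twice as much. The same happens when an MU occupies several frequencies. Moreover, the number $K$ of location–frequency pairs and the number $l$ of radios may both be very large while their ratio $C=K/l$ stays moderate. This leads to the following question.

> When detections overlap, what fraction of the best strategy's reward can be reached in a time that depends only polynomially on $C$ and $\ln S$?

Efficient algorithms for coverage problems stop at $1-1/e$ because of NP-hardness [6]. That reason does not apply here. The strategies are listed explicitly, so the best one is easy to compute from full data, and we allow unlimited computation. We show that the same constant nevertheless appears, because observations are limited.

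Our contributions are as follows.

1. For every concave detection rule we identify a ratio $\alpha^*$, equal to $1-1/e$ for perfect detectors and no extra radios. Against oblivious adversaries, our algorithm reaches this ratio in $O(C\ln S)$ timeslots, including switching costs (Theorem 1).
2. Our main result shows that every ratio above $\alpha^*$ can require essentially exhaustive search. For every large integer $C$ and every $S\ge3$, there is a network with $C^S$ channels on which every algorithm needs $\Omega(\min\{S/\ln C,\ \exp(C^{1/3}/\ln^4C)\})$ timeslots (Theorem 3).
3. A smaller jump occurs at the same ratio when all $l$-subsets are listed, as in [1], and $l$ is a large constant. The learning time rises from $O(K\ln K)$ to $\Omega(K^2)$ (Theorem 2).
4. For independent detectors, we find the exact factor of extra radios needed to match the best strategy in full, on every network, in time polynomial in $C$ and $\ln S$ (Corollary 3).

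## II. Related Work

### A. Spectrum Monitoring Problem

Shin and Bagchi [2] formulated channel assignment for monitors as a maximum coverage problem. Learning versions were studied in [3]–[5], including approximation algorithms [4] and switching costs [5]. Those works assume stochastic user activity. SpecWatch [1] removes this assumption but uses additive rewards. We allow both arbitrary activity and arbitrary unknown overlaps.

For the offline problem, Feige [6] proved that beating $1-1/e$ is NP-hard. Barman, Fawzi and Fermé [7] extended this result to concave coverage. Their *Poisson concavity ratio* is our $\alpha^*$ when there are no extra radios. Unconditional query lower bounds at $1-1/e$ are known for general submodular functions [8], which form a larger class than the rewards considered here.

### B. Multi-Armed Bandit Problem

With switching costs, the minimax regret of adversarial bandits is $T^{2/3}$ up to logarithmic factors [9], [10], and Gan [11] determined its exact order. Dong and Tan [12] treat additive combinatorial rewards.

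For coverage rewards, online algorithms with ratio $1-1/e$ appear in [13], [14]. The closest algorithm to ours is that of Pasteris, Rumi, Vitale and Cesa-Bianchi [15]. It observes only the total reward and has error $\tilde O(\sqrt{lKT})$ without switching costs. We borrow its idea that placing radios independently makes the expected reward concave. Using reports from individual radios, we obtain a bound in terms of $C$ and $\ln S$ alone. We also use exponential weights [16], batching [9], and exploration of a cover of the channels [1], [17].

The closest lower bound is due to Simchowitz, Jamieson and Recht [18]. They force exhaustive search over all $l$-subsets, but with a reward gap exponentially small in $l$. They ask whether low-order statistics can avoid such a search when gaps are moderate. Theorem 3 shows that for general lists they cannot, even at a constant gap. For independent arms, exact regret $\tilde O(\sqrt{KT})$ is achievable [19].

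Our lower bound combines several known tools. The network is a long code [20]. The moment matching follows the ideas of approximate inclusion–exclusion [21] and uses the square nodes of Špalek's dual polynomial [22]. Mixtures of i.i.d. bits with matching low-order statistics also appear in [23]. The information bound uses tensorization of hypercontractivity [24] and an entropic level-one inequality as in [25]. We prove the versions that we need.

## III. System Model and Problem Statement

There is a set $\mathcal K$ of $K$ channels. A channel may be a frequency or a location–frequency pair. We are given a list $\mathcal S$ of $S\ge2$ strategies, each a set of $l$ channels, and we write $C=K/l$. The channels and the list together form a *network*.

The monitor has $L=\lceil\kappa l\rceil$ radios, where $\kappa\ge1$ is a constant. The main case is $\kappa=1$. In each timeslot $t\le T$ it chooses an assignment $X_t$ of radios to channels. The assignment need not be listed, and several radios may share a channel. The monitor pays a switching cost $c(X_{t-1},X_t)\in[0,1]$, which is zero if the assignment is unchanged.

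**Threat Model:** There are $M$ MUs. In timeslot $t$, MU $m$ can be heard on a set $N_{m,t}\subseteq\mathcal K$, called its *footprint*. The adversary is oblivious: the footprints are arbitrary, but do not depend on the monitor's random choices. For each MU, the monitor observes which monitored channels belong to its footprint.

An MU heard by $u$ radios is caught with probability $\varphi(u)$. The *detection rule* $\varphi:\{0,1,\dots\}\to[0,1]$ is known, nondecreasing and concave, with $\varphi(0)=0<\varphi(1)$. Perfect detectors give $\varphi(u)=\min\{u,1\}$. Independent detectors give $\varphi(u)=1-(1-p_d)^u$.

Let $u(X,N)$ be the number of radios that $X$ places in $N$. A listed strategy places one radio on each of its channels. Define the reward and the cumulative quantities
$$
g_{X,t}=\frac1M\sum_{m=1}^M\varphi\big(u(X,N_{m,t})\big),\qquad
G_{\mathbb A}=\sum_{t=1}^T g_{X_t,t},\qquad
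G_{best}=\max_{s\in\mathcal S}\sum_{t=1}^T g_{s,t}.
$$
The *$\alpha$-weak regret* of an algorithm $\mathbb A$ is
$$
R^\alpha_{\mathbb A}=\alpha G_{best}-G_{\mathbb A}+\sum_{t=1}^T c(X_{t-1},X_t).
$$
The case $\alpha=1$ is the weak regret of [1], apart from the benchmark's initial switching cost.

**Problem Statement:** Fix $\alpha\in(0,1]$ and $\varepsilon>0$. The *learning time* of a network is the least $T$ for which some algorithm has $\mathbb E[R^\alpha_{\mathbb A}]\le\varepsilon T$ against every oblivious adversary. We want to know for which $\alpha$ the learning time is polynomial in $C$ and $\ln S$ on all networks.

The answer is given by
$$
\alpha^*=\inf_{n\in\{1,2,\dots\}}\frac{\Phi(\kappa n)}{\varphi(n)},
\qquad\text{where }\ \Phi(\lambda)=\mathbb E\,\varphi(\mathrm{Poisson}(\lambda)).
\tag{1}
$$
Table I summarizes the results for fixed $\varphi,\kappa,\alpha$ and a sufficiently small fixed $\varepsilon$.

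**Table I. Learning time**

| Ratio | Worst network, large $C$, $3\le S\le\exp(C^{1/3}/\ln^4C)$ | All $l$-subsets listed, large constant $l$ |
|---|---|---|
| $\alpha\le\alpha^*$ | $O(C\ln S)$ | $O(K\ln K)$ |
| $\alpha^*<\alpha\le1$ | $\Omega(S/\ln C)$ and $O(S\ln S)$ | $\Omega(K^2)$ |

Both directions use the following elementary facts about $F_r(x)=\mathbb E\,\varphi(\mathrm{Bin}(r,x))$.

**Lemma 1.** *The function $F_r$ is nondecreasing and concave on $[0,1]$, with*
$$
F_r'(x)=r\,\mathbb E[\varphi(V+1)-\varphi(V)],\qquad V\sim\mathrm{Bin}(r-1,x).
\tag{2}
$$
*If $U_1,\dots,U_r$ are independent nonnegative integer random variables with common mean $x\le1$, then $\mathbb E\,\varphi(\sum_iU_i)\le F_r(x)$. In particular, $\Phi(rx)\le F_r(x)$.*

*Proof.* Differentiating the binomial sum gives (2). The increments of $\varphi$ are nonnegative and nonincreasing, and $V$ is stochastically increasing in $x$. This proves the first claim.

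For integers $a,u\ge0$, concavity gives $\varphi(a+u)\le\varphi(a)+u(\varphi(a+1)-\varphi(a))$, with equality for $u\in\{0,1\}$. Hence replacing one $U_i$ by a Bernoulli variable of mean $x$ cannot decrease the expectation. Replace them all in turn. For the last claim, take each $U_i$ to be Poisson. ∎

## IV. Spectrum Monitoring Algorithm with Bounded Expected Weak Regret

In this section we design an algorithm that attains the ratio $\alpha^*$.

### A. Algorithm Design

The parameters are an integer batch size $\tau\in[1,T]$ and an exploration rate $\gamma\in(0,1/4]$. We divide time into $J=\lceil T/\tau\rceil$ batches, the last of which may be shorter, and set $\eta=\gamma/C$.

For $s\in\mathcal S$, let $\pi_s$ be the uniform distribution on $s$. We add an auxiliary strategy $0$, whose distribution $\pi_0$ is uniform on $\mathcal K$. Write $\mathcal S^+=\mathcal S\cup\{0\}$ and start with weights $\mathsf w_{s,1}=1$. Each batch $j$ has three steps.

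**Calculating Probabilities.** With $\mathsf W_j=\sum_{s\in\mathcal S^+}\mathsf w_{s,j}$, set
$$
\mathsf p_{s,j}=(1-\gamma)\frac{\mathsf w_{s,j}}{\mathsf W_j}+\gamma\mathbf 1_{s=0},
\qquad
\mathsf q_j=\sum_{s\in\mathcal S^+}\mathsf p_{s,j}\pi_s .
$$

**Monitoring Spectrum.** Draw channels $k_1,\dots,k_L$ independently from $\mathsf q_j$. Keep radio $i$ on channel $k_i$ throughout the batch.

**Updating Weights.** Whenever an MU is heard by $u\ge1$ radios, each of them receives credit $\varphi(u)-\varphi(u-1)$. Let $\mathsf f_{i,j}$ be the total credit of radio $i$ in the batch, divided by $\tau M$. For every $s\in\mathcal S^+$, set
$$
\hat{\mathsf g}_{s,j}=\sum_{i=1}^L\mathsf f_{i,j}\frac{\pi_s(k_i)}{\mathsf q_j(k_i)},
\qquad
\mathsf w_{s,j+1}=\mathsf w_{s,j}\exp(\eta\,\hat{\mathsf g}_{s,j}).
$$

### B. Performance Analysis

We first compare the scores (Lemma 2), then bound the regret (Theorem 1), and finally choose the parameters (Corollary 1). The useful feature is that the second moment of the scores is controlled by the score of strategy $0$, which is itself a competitor.

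**Lemma 2.** *Let $\hat{\mathsf G}=\max_{s\in\mathcal S^+}\sum_j\hat{\mathsf g}_{s,j}$ and $\mathsf B=\sum_j\sum_s\mathsf p_{s,j}\hat{\mathsf g}_{s,j}$. On every run,*
$$
\hat{\mathsf G}-\mathsf B\le4\gamma J+\frac{2C\ln(S+1)}{\gamma}.
$$

*Proof.* Concavity gives $u(\varphi(u)-\varphi(u-1))\le\varphi(u)\le1$. Therefore
$$
\sum_s\mathsf p_{s,j}\hat{\mathsf g}_{s,j}=\sum_i\mathsf f_{i,j}\le1,
$$
and $\mathsf B\le J$. Since $\pi_s\le C\pi_0$ and $\mathsf q_j\ge\gamma\pi_0$, we have $0\le\hat{\mathsf g}_{s,j}\le C\hat{\mathsf g}_{0,j}\le C/\gamma$. It follows that
$$
\eta\hat{\mathsf g}_{s,j}\le1,
\qquad
\sum_s\mathsf p_{s,j}\hat{\mathsf g}_{s,j}^2\le C\hat{\mathsf g}_{0,j}.
$$
Using $e^x\le1+x+x^2$ on $[0,1]$ and $\mathsf w_{s,j}/\mathsf W_j\le\mathsf p_{s,j}/(1-\gamma)$, we obtain
$$
\ln\frac{\mathsf W_{j+1}}{\mathsf W_j}
\le\frac{\eta}{1-\gamma}\Big(\sum_s\mathsf p_{s,j}\hat{\mathsf g}_{s,j}+\gamma\hat{\mathsf g}_{0,j}\Big).
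$$
Sum over $j$ and use $\ln(\mathsf W_{J+1}/\mathsf W_1)\ge\eta\hat{\mathsf G}-\ln(S+1)$. Since $\sum_j\hat{\mathsf g}_{0,j}\le\hat{\mathsf G}$, this gives
$$
(1-2\gamma)\hat{\mathsf G}\le\mathsf B+\frac{C\ln(S+1)}\gamma .
$$
The claim follows from $\mathsf B\le J$ and $1-2\gamma\ge1/2$. ∎

**Theorem 1.** *On every network and against every oblivious adversary, the algorithm satisfies*
$$
\mathbb E[R^{\alpha^*}]\le8\gamma T+\frac{2\tau C\ln(S+1)}{\gamma}+\frac{2T}{\tau}.
$$
*The last term can be omitted if there are no switching costs.*

*Proof.* Condition on the footprints, and let $s$ be the best listed strategy. Fix a batch $j$ and the history before it. Below, $\sum_N$ ranges over the footprints of all MUs in all timeslots of that batch.

The expected reward in the batch is $\frac1M\sum_NF_L(\mathsf q_j(N))$. Independence of the radios and (2) give, for every $s'\in\mathcal S^+$,
$$
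\mathbb E[\hat{\mathsf g}_{s',j}]=\frac1{\tau M}\sum_N\pi_{s'}(N)F_L'(\mathsf q_j(N)).
$$
If $u=|s\cap N|$, then Lemma 1 and (1) give $F_L(\pi_s(N))=F_L(u/l)\ge\Phi(\kappa u)\ge\alpha^*\varphi(u)$. By concavity,
$$
\alpha^*\varphi(u)-F_L(\mathsf q_j(N))
\le\big(\pi_s(N)-\mathsf q_j(N)\big)F_L'(\mathsf q_j(N)).
$$
Summing over footprints and batches yields
$$
\alpha^*G_{best}-\mathbb E[G_{\mathbb A}]\le\tau\,\mathbb E[\hat{\mathsf G}-\mathsf B].
$$
The total switching cost is at most $J$. Now apply Lemma 2 and $J\le2T/\tau$. ∎

**Corollary 1.** *Let $z=C\ln(S+1)/T\le1$. With $\gamma=z^{1/3}/4$ and $\tau=\lceil z^{-1/3}\rceil$,*
$$
\mathbb E[R^{\alpha^*}]\le20\,\big(C\ln(S+1)\big)^{1/3}T^{2/3}.
$$
*Without switching costs, $\gamma=z^{1/2}/4$ and $\tau=1$ give $\mathbb E[R^{\alpha^*}]\le10\sqrt{CT\ln(S+1)}$.*

*Proof.* Substitute the parameters into Theorem 1, using $\lceil z^{-1/3}\rceil\le2z^{-1/3}$. ∎

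*Remark.* With independent detectors, it suffices to see which detectors fired for each MU, and $p_d$ need not be known. Give a radio credit $1$ when it is the only one to detect that MU. These credits are nonnegative, sum to at most $1$, and have the same expectations given the assignment. The proofs use no other property.

## V. Lower Bounds above the Threshold

Throughout this section, fix $\alpha\in(\alpha^*,1]$. Choose an integer $n\ge1$ such that
$$
\xi=\frac{\alpha\varphi(n)-\Phi(\kappa n)}{10}>0 .
$$
Note that $\xi\le1/10$. All constants depend only on $\varphi$, $\kappa$ and $\alpha$. There is one MU, its footprints are i.i.d. over time, and switching is free. Positive switching costs only increase the regret.

Both lower bounds use the next lemma. The monitor's *record* consists of its random seed and all its observations.

**Lemma 3.** *Fix an algorithm and a horizon $T$. Suppose that footprint distributions $P_0$ and $(P_s)_{s\in\mathcal S}$ satisfy the following conditions.*

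1. *Under $P_0$, every assignment has expected reward at most $\Phi(\kappa n)+\xi$ per timeslot.*
2. *Under $P_s$, strategy $s$ has expected reward at least $\varphi(n)-3\xi$ per timeslot.*
3. *The total variation distance between the laws of the record under $P_0$ and $P_s$, averaged over $s$, is at most $\xi$.*

*Then $\mathbb E[R^\alpha_{\mathbb A}]\ge5\xi T$ under some $P_s$.*

*Proof.* Choose $s$ for which the distance is at most $\xi$. The reward $G_{\mathbb A}\in[0,T]$ is a function of the record, so $\mathbb E_s[G_{\mathbb A}]\le(\Phi(\kappa n)+2\xi)T$. Also $\alpha\,\mathbb E_s[G_{best}]\ge(\alpha\varphi(n)-3\xi)T$. Subtract. ∎

### A. A Quadratic Bound with Few Radios

We begin with a simple planted instance in the spirit of [18].

**Theorem 2.** *Let $l$ be a sufficiently large constant, let $K\ge2l$, and list all $l$-subsets of $\mathcal K$. For every $T\le\xi K^2/(Ll)^2$ and every algorithm, some i.i.d. adversary forces $\mathbb E[R^\alpha_{\mathbb A}]\ge5\xi T$.*

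*Proof.* Under $P_0$, each channel enters the footprint independently with probability $n/l$. Under $P_s$, channels outside $s$ behave in the same way, while the footprint meets $s$ in an independent uniformly random $n$-subset. Condition 2 of Lemma 3 is immediate.

Under $P_0$, a channel carrying $a$ radios contributes either $0$ or $a$ to the count. By concavity, replacing this contribution by $\mathrm{Bin}(a,n/l)$ cannot decrease the expected reward. Every assignment therefore earns at most $F_L(n/l)$. This tends to $\Phi(\kappa n)$ as $l\to\infty$, which gives condition 1.

If at most one channel of $s$ is monitored, the observation has the same law under $P_0$ and $P_s$. We can thus couple the two runs until two channels of $s$ are monitored together. Any assignment does this for at most a fraction $(Ll/K)^2$ of the strategies. A union bound along the run under $P_0$ gives condition 3. ∎

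On this network $C\ln(S+1)=O(K\ln K)$, so Corollary 1 and Theorem 2 give the last column of Table I.

### B. Adversary Design

The instance above is exposed by correlations between pairs of channels. To force exhaustive search, we cancel all low-order correlations by adding rare footprints that meet the planted strategy in many channels. Such footprints must also occur for every other strategy, or they would give the planted one away.

For a large integer $C$, put
$$
\rho=\frac1C,\qquad r=\lfloor(1-\xi)nC\rfloor,\qquad d=\Big\lceil\frac{C^{1/3}}{\ln^4C}\Big\rceil,\qquad
\theta_{\max}=\frac{d\rho^{2/3}}{\sqrt{\ln C}}.
$$
The meaning of "large" will never depend on $S$.

**Lemma 4.** *There is a constant $A\ge1$ such that, for all large $C$, there exist a random variable $\theta\in[0,\theta_{\max}]$ and a function $h:\{0,\dots,r\}\to\mathbb R$ with the following properties. Here $V$ has law $\mathrm{Bin}(r,\theta)$ given $\theta$.*

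*(a) $\mathbb E\theta=\rho$ and $\mathbb E[\theta^2\exp(2d\rho^{-1/3}\theta)]\le\rho/(3d)$.*

*(b) $1+h\ge\xi/2$ and $|h|\le A$.*

*(c) $\mathbb E[h(V)f(V)]=0$ for every polynomial $f$ of degree at most $d$.*

*(d) $\mathbb E[(1+h(V))\mathbf 1_{V=n}]\ge1-2\xi$.*

*Proof.* Asymptotic notation refers to $C\to\infty$.

*Step 1: interpolation.* Let $b=\lceil\ln^3C\rceil$ and $v_i=bi^2$ for $1\le i\le d$. Since $r\ge nC/2$,
$$
\frac{v_d}r=O\Big(\frac{d\rho^{2/3}}{\ln C}\Big).
$$
Thus $n/r$ and all $v_i/r$ are at most $\theta_{\max}<1$ for large $C$. Let $\psi_i(u)=\prod_{j\ne i}(u-v_j)/(v_i-v_j)$ be the Lagrange polynomials for these nodes. Then
$$
|\psi_i(0)|=\frac{2(d!)^2}{(d-i)!\,(d+i)!}
=2\prod_{j=1}^i\Big(1-\frac i{d+j}\Big)\le2e^{-i^2/(2d)}.
$$
For $u\ge0$, we also have $|\psi_i(u)|\le|\psi_i(0)|\prod_j(1+u/v_j)\le|\psi_i(0)|e^u$.

Let $B$ be the law $\mathrm{Bin}(r,n/r)$, and define
$$
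\beta_i=n(n-1)\psi_i(n)-\sum_uB(u)\,u(u-1)\psi_i(u).
$$
Since $\sum_uB(u)u^2e^u\le\sum_uB(u)e^{2u}\le\exp(n(e^2-1))$, we get, uniformly in $i$,
$$
|\beta_i|=O\big(e^{-i^2/(2d)}\big).
\tag{3}
$$

*Step 2: a signed measure with vanishing moments.* Write $\delta_u$ for a unit mass at $u$, and set
$$
\sigma=\sum_{i=1}^d\beta_i\,\frac{\delta_{v_i}-v_i\delta_1+(v_i-1)\delta_0}{v_i(v_i-1)},
\qquad
\Delta=\delta_n-B-\sigma .
$$
Any polynomial of degree at most $d$ can be written as
$$
f(u)=f(0)+(f(1)-f(0))u+u(u-1)\tilde f(u),\qquad\deg\tilde f<d.
$$
The measures $\delta_n$ and $B$ have equal mass and equal mean, and $\tilde f=\sum_i\tilde f(v_i)\psi_i$. Hence the integral of $f$ against $\delta_n-B$ is $\sum_i\beta_i\tilde f(v_i)$. Its integral against $\sigma$ is the same sum. Therefore
$$
\sum_u\Delta(u)f(u)=0.
\tag{4}
$$

*Step 3: the law of $\theta$.* Define
$$
\omega_i=12|\beta_i|v_i^{-3/2}\quad(1\le i\le d),
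\qquad
\omega_0=\frac1n\Big(r\rho-\sum_{i=1}^d\omega_iv_i\Big).
$$
By (3), $\sum_{i\ge1}\omega_iv_i=O(\ln d/\sqrt b)=o(1)$. So $\omega_0\to1-\xi$ and $\sum_{i\ge1}\omega_i\to0$. Let $\theta$ equal $n/r$ with probability $\omega_0$, equal $v_i/r$ with probability $\omega_i$, and equal $0$ otherwise. Then $\mathbb E\theta=\rho$.

For large $C$ we have $8bd^2\rho^{2/3}\le1$, and hence $2d\rho^{-1/3}v_i/r\le i^2/(2d)$. Together with (3), this gives
$$
\mathbb E[\theta^2\exp(2d\rho^{-1/3}\theta)]
=O\Big(\rho^2+\rho^2\sum_{i=1}^d\sqrt{v_i}\Big)
=O(\rho^2d^2\sqrt b)=o(\rho/d).
$$
This proves (a).

*Step 4: the function $h$.* Let $\mu$ be the law of $V$. It is positive on $\{0,\dots,r\}$ because $\mu\ge\omega_0B$. Set $h=(1-2\xi)\Delta/\mu$. Then (c) follows from (4).

Stirling's bounds give $\Pr[\mathrm{Bin}(r,v/r)=v]\ge1/(3\sqrt v)$ for integers $1\le v<r$. Hence
$$
(\mu-\omega_0B)(v_i)\ge\frac{4|\beta_i|}{v_i^2}\ge2|\sigma(v_i)|.
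$$
Moreover, $|\sigma(0)|$ and $|\sigma(1)|$ are $O(1/b)$, while $B(0)$, $B(1)$ and $B(n)$ have positive limits. Thus, for large $C$, pointwise,
$$
|\sigma|\le\frac\xi4B+\frac12(\mu-\omega_0B)\le\mu .
$$
Using $1-5\xi/4\le\omega_0\le1$, we conclude that
$$
\begin{aligned}
(1+h)\mu
&\ge(1-2\xi)\delta_n+\Big(\omega_0-1+\frac{7\xi}4\Big)B+\frac12(\mu-\omega_0B)\\
&\ge(1-2\xi)\delta_n+\frac\xi2\mu .
\end{aligned}
$$
This proves (d) and the lower bound in (b). Finally, $h\le1/(\omega_0B(n))+1=O(1)$. ∎

**The Network.** Let $S\ge3$ and $\mathcal K=\{1,\dots,C\}^S$. Strategy $s\in\{1,\dots,S\}$ consists of the strings whose $s$-th symbol is $1$. Thus $K=C^S$ and $l=C^{S-1}$, and
$$
\kappa\rho\le L/K\le\kappa\rho+\rho^3\le2\kappa\rho .
$$

**The Reference Adversary $P_0$.** In each timeslot, draw independent copies $\theta_1,\dots,\theta_S$ of $\theta$. Let $\nu$ be the product distribution on $\mathcal K$ whose $s$-th symbol is $1$ with probability $\theta_s$ and is otherwise uniform on $\{2,\dots,C\}$. Draw $k_1,\dots,k_r$ independently from $\nu$. The footprint is $\{k_1,\dots,k_r\}$.

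We view these strings as the rows of an $r\times S$ matrix. Under $P_0$, its columns are independent and each row is uniform on $\mathcal K$. Let $V_s$ be the number of ones in column $s$.

**The Planted Adversary $P_s$.** The matrix has density $1+h(V_s)$ with respect to $P_0$. This is a probability distribution by parts (b) and (c) of Lemma 4.

### C. Performance Analysis

We verify the reward gap (Lemma 5), show that no assignment is likely to hear many rows (Lemma 6), and bound the information gained in one timeslot (Lemma 7).

**Lemma 5.** *For large $C$, these adversaries satisfy conditions 1 and 2 of Lemma 3.*

*Proof.* Suppose an assignment puts $a(k)$ radios on channel $k$. Its reward is at most $\varphi(\sum_ia(k_i))$. Under $P_0$ and given $\nu$, the summands are independent with mean $x=\sum_k\nu(k)a(k)$. The conditional expected reward is at most
$$
F_r(\min\{x,1\})+\sup\varphi-\varphi(r).
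$$
This follows from Lemma 1 when $x\le1$, and from $F_r(1)=\varphi(r)$ otherwise. The bound is concave in $x$, and $\mathbb E_0x=L/K$. So the expected reward is at most
$$
F_r(L/K)+\sup\varphi-\varphi(r)=\Phi((1-\xi)\kappa n)+o(1).
$$
This gives condition 1.

Under $P_0$, two given rows agree in a given column with probability at most $\mathbb E\theta^2+1/(C-1)\le3/C$. Under $P_s$, some two rows therefore coincide with probability at most $(1+A)r^2(3/C)^3\le\xi$. If the rows are distinct and $V_s=n$, strategy $s$ earns $\varphi(n)$. Lemma 4(d) now gives condition 2. ∎

**Lemma 6.** *For large $C$ and every $Y\subseteq\mathcal K$,*
$$
\mathbb E_0[\nu(Y)^d]\le(|Y|/K)^{d/3}.
$$

*Proof.* For $f\ge0$, write $\nu(f)=\sum_k\nu(k)f(k)$. We prove
$$
\|\nu(f)\|_d\le\|f\|_3 ,
\tag{5}
$$
where the left norm is over $\theta_1,\dots,\theta_S$ and the right norm is over a uniform channel. The lemma is the case $f=\mathbf 1_Y$.

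First consider strings of length one. Let $f_1=f(1)$, and let $f_0$ be the average of $f$ over the other symbols. By Jensen's inequality, it suffices to prove
$$
\|(1-\theta)f_0+\theta f_1\|_d^3\le(1-\rho)f_0^3+\rho f_1^3 .
$$
For large $C$ we have $\theta\le\rho^{1/3}/2$, which settles the case $f_0=0$. Otherwise scale so that $f_0=1$ and $f_1=1+y$, with $y\ge-1$.

If $y\ge2\rho^{-1/3}$, then $1+\theta y\le\rho^{1/3}y$, and we are done. If $y<2\rho^{-1/3}$, Taylor's formula and Lemma 4(a) give
$$
\mathbb E(1+\theta y)^d\le\mathbb Ee^{d\theta y}
\le1+d\rho y+\frac{d^2y^2}2\cdot\frac\rho{3d}
\le\exp\Big(d\rho y+\frac{d\rho y^2}6\Big).
$$
Put $v=3\rho y+\rho y^2/2$. For large $C$ we have $|v|\le1$ and $v^2=\rho y^2\cdot\rho(3+y/2)^2\le\rho y^2$. Hence
$$
\|1+\theta y\|_d^3\le e^v\le1+v+v^2\le1+3\rho y+2\rho y^2\le1-\rho+\rho(1+y)^3,
$$
where the last step uses $y\ge-1$.

For longer strings, use induction. Let $\nu'$ be the random product distribution on all symbols but the last, and denote the last symbol by $x$. Then
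$$
\|\nu(f)\|_d
\le\Big\|\,\|\nu'(f(\cdot,x))\|_{L^3(x)}\Big\|_{L^d(\nu')}
\le\Big\|\,\|\nu'(f(\cdot,x))\|_{L^d(\nu')}\Big\|_{L^3(x)}
\le\|f\|_3 .
$$
The three steps use the one-symbol case, Minkowski's inequality with $d\ge3$, and the induction hypothesis. ∎

Let $Y$ be the set of monitored channels in a timeslot, so $|Y|\le L$. Put $I=\{i:k_i\in Y\}$. We give the monitor the enlarged observation $O=(I,(k_i)_{i\in I})$, which determines its actual feedback. Write $h_s=h(V_s)$ and define
$$
D_s(Y)=\mathbb E_0\big[(\mathbb E_0[h_s\mid O])^2\big].
$$

**Lemma 7.** *Let $H=1+2\kappa n\ln r$. For large $C$ and every $Y$ with $|Y|\le L$,*
$$
\sum_{s=1}^SD_s(Y)\le A^2\big(6H+5Se^{-d}\big).
$$

*Proof.* All probabilities are under $P_0$. Put $r_0=\lceil2e^2\kappa n\rho^{-2/3}\rceil$, so that $d\le r_0\le r$ for large $C$.

*Step 1: few rows are heard.* Given $\nu$, the variable $|I|$ has law $\mathrm{Bin}(r,\nu(Y))$. Markov's inequality for $\binom{|I|}d$ and Lemma 6 give
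$$
\Pr[|I|>r_0]\le\frac{\binom rd(2\kappa\rho)^{d/3}}{\binom{r_0}d}
\le\Big(\frac{er(2\kappa\rho)^{1/3}}{r_0}\Big)^d\le e^{-d}.
\tag{6}
$$

*Step 2: a fixed small set of rows reveals little.* For a fixed $R\subseteq\{1,\dots,r\}$, let $k_R=(k_i)_{i\in R}$ and $\bar h_{s,R}=\mathbb E[h_s\mid k_R]$. Let $Z_i$ indicate that row $i$ has a one in column $s$. Then $\bar h_{s,R}$ is a function of $(Z_i)_{i\in R}$ alone. By inclusion–exclusion, its sign has an expansion
$$
\operatorname{sign}(\bar h_{s,R})=\sum_{Q\subseteq R}c_Q\prod_{i\in Q}Z_i,
\qquad|c_Q|\le2^{|Q|}.
$$
Exchangeability gives $\mathbb E[\prod_{i\in Q}Z_i\mid V_s]=\binom{V_s}{|Q|}/\binom r{|Q|}$, a polynomial of degree $|Q|$ in $V_s$. By Lemma 4(c), the terms with $|Q|\le d$ are orthogonal to $h_s$. For $|R|\le r_0$, it follows that
$$
\mathbb E|\bar h_{s,R}|
\le A\sum_{i>d}\binom{r_0}i(2\theta_{\max})^i
\le A\sum_{i>d}\Big(\frac{2er_0\theta_{\max}}d\Big)^i
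\le Ae^{-d}.
\tag{7}
$$
The last step holds for large $C$ because $r_0\theta_{\max}/d=O(1/\sqrt{\ln C})$.

*Step 3: the set of heard rows carries little entropy.* Let $p(R)=\Pr[I=R]$ and $p(R\mid k_R)=\Pr[I=R\mid k_R]$. For either $p=p(I)$ or $p=p(I\mid k_I)$,
$$
\mathbb E\big[r^{-|I|}/p\big]\le\sum_Rr^{-|R|}=(1+1/r)^r\le e.
$$
Also $\mathbb E|I|=r|Y|/K\le2\kappa n$. Jensen's inequality therefore gives
$$
\mathbb E\ln\frac1{p(I)}\le H,
\qquad
\mathbb E\ln\frac1{p(I\mid k_I)}\le H.
\tag{8}
$$

*Step 4: this entropy is shared among the columns.* For a bounded random variable $W$ and an event $E$ of positive probability, Jensen's inequality gives
$$
\mathbb E[W\mid E]\le\ln\mathbb Ee^W+\ln\frac1{\Pr[E]}.
\tag{9}
$$
We apply this twice with $E=\{I=R\}$.

First fix a possible observation $O=(R,k_R)$, and put $x_s=\mathbb E[h_s\mid O]-\bar h_{s,R}$. Given $k_R$ alone, the columns remain independent. Apply (9) under this conditional law to $W=A^{-2}\sum_sx_s(h_s-\bar h_{s,R})$. The left side is $A^{-2}\sum_sx_s^2$, and Hoeffding's lemma bounds $\ln\mathbb Ee^W$ by half of that. Thus
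$$
\sum_s\big(\mathbb E[h_s\mid O]-\bar h_{s,R}\big)^2\le2A^2\ln\frac1{p(R\mid k_R)}.
\tag{10}
$$

Next fix only $R$, with $|R|\le r_0$. The variables $\bar h_{s,R}^2/A^2$ are independent and lie in $[0,1]$. By (7), each has mean at most $e^{-d}$. Applying (9) to their sum, with $e^x\le1+2x$ on $[0,1]$, gives
$$
\mathbb E\Big[\sum_s\bar h_{s,R}^2\,\Big|\,I=R\Big]\le A^2\Big(2Se^{-d}+\ln\frac1{p(R)}\Big).
\tag{11}
$$

On the event $|I|\le r_0$, combine (8), (10) and (11) using $(x+y)^2\le2x^2+2y^2$. On its complement, use $|h_s|\le A$ and (6). We obtain
$$
\sum_sD_s(Y)\le4A^2H+2A^2(2Se^{-d}+H)+A^2Se^{-d},
$$
which is the claim. ∎

We can now prove the main result.

**Theorem 3.** *Fix a concave detection rule $\varphi$, a constant $\kappa\ge1$, and $\alpha\in(\alpha^*,1]$. There are constants $\varepsilon_0,c_1,C_0>0$ with the following property. For all integers $C\ge C_0$ and $S\ge3$, there is a network with $K=C^S$ channels, $l=K/C$, and $S$ listed strategies such that, whenever*
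$$
T\le c_1\min\Big\{\frac S{\ln C},\ \exp\Big(\frac{C^{1/3}}{\ln^4C}\Big)\Big\},
$$
*every algorithm has $\mathbb E[R^\alpha_{\mathbb A}]\ge\varepsilon_0T$ against some single MU with i.i.d. footprints. This holds without switching costs and with unlimited computation.*

*Proof.* Use the network and adversaries of Section V-B. By Lemma 5, only condition 3 of Lemma 3 remains to be checked.

For a fixed monitored set $Y$, the likelihood ratio of $O$ under $P_s$ relative to $P_0$ is $1+x$, where $x=\mathbb E_0[h_s\mid O]$. We have $\mathbb E_0x=0$ and $1+x\ge\xi/2$. Since $-\ln(1+x)\le-x+x^2/(1+x)$,
$$
\mathrm{KL}\big(P_0^O\,\|\,P_s^O\big)\le\frac2\xi D_s(Y).
$$
Let $Q_0$ and $Q_s$ be the laws of the record with enlarged observations, and let $Y_t$ be the set monitored in timeslot $t$. The chain rule and Lemma 7 give
$$
\frac1S\sum_s\mathrm{KL}(Q_0\|Q_s)
\le\frac2{\xi S}\sum_{t=1}^T\mathbb E_0\Big[\sum_sD_s(Y_t)\Big]
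\le\frac{2A^2T}\xi\Big(\frac{6H}S+5e^{-d}\Big).
$$
Since $H=O(\ln C)$, the right side is at most $2\xi^2$ when $c_1$ is small enough. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\xi$. Lemma 3 gives the result with $\varepsilon_0=5\xi$. ∎

**Corollary 2.** *Fix $\varphi$, $\kappa$ and $\alpha\in(0,1]$.*

1. *If $\alpha\le\alpha^*$ and $\varepsilon\le1$, every network has learning time $O(\varepsilon^{-3}C\ln S)$.*
2. *Suppose $\alpha>\alpha^*$ and fix $\varepsilon<\varepsilon_0$. For integers $C\ge C_0$ and $3\le S\le\exp(C^{1/3}/\ln^4C)$, the largest learning time among networks with these parameters is $\Omega(S/\ln C)$ and $O(S\ln S)$.*

*In particular, a learning time polynomial in $C$ and $\ln S$, on all networks and for every fixed $\varepsilon>0$, is possible if and only if $\alpha\le\alpha^*$.*

*Proof.* Part 1 follows from Corollary 1, and the lower bound in part 2 follows from Theorem 3.

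For the upper bound, run Exp3 on the listed strategies in batches of size $\tau$, leaving any extra radios fixed and ignoring their reports. Against an oblivious adversary with rewards in $[0,1]$, Exp3 has expected regret at most $\sqrt{2JS\ln S}$ over $J$ rounds [26, Theorem 3.1]. The expected weak regret is therefore at most $\tau\sqrt{2JS\ln S}+J$. For $T\ge S\ln S$, the choice $\tau=\lceil(T/(S\ln S))^{1/3}\rceil$ makes this $O((S\ln S)^{1/3}T^{2/3})$.

For the last statement, take $S=\lfloor\exp(C^{1/3}/\ln^4C)\rfloor$ and let $C\to\infty$. ∎

**Corollary 3.** *For independent detectors with $p_d\in(0,1]$,*
$$
\alpha^*=\min\Big\{1,\ \frac{1-e^{-\kappa p_d}}{p_d}\Big\}.
$$
*Hence ordinary weak regret ($\alpha=1$) has polynomial learning time, in the sense of Corollary 2, if and only if*
$$
p_d<1\quad\text{and}\quad\kappa\ge\frac1{p_d}\ln\frac1{1-p_d}.
$$

*Proof.* Put $x=e^{-\kappa p_d}$ and $y=1-p_d$. Then
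$$
\frac{\Phi(\kappa n)}{\varphi(n)}=\frac{1-x^n}{1-y^n}
=\frac{1-x}{1-y}\cdot\frac{1+x+\dots+x^{n-1}}{1+y+\dots+y^{n-1}}.
$$
If $x\ge y$, the minimum is at $n=1$. If $x<y$, the ratio is at least $1$ and tends to $1$. Now apply Corollary 2. ∎

*Remark.* For the value $p_d=0.9$ used in the simulations of [1], the threshold without extra radios is about $0.659$. Matching the best strategy in full takes about $2.56$ times as many radios. These are worst-case limits for large networks. The constant $C_0$ is very large, and Theorem 3 makes no claim about networks of the size simulated there.

## VI. Conclusion

We studied spectrum monitoring against oblivious adversaries when detections of the same MU overlap. For every concave detection rule, we found the exact fraction $\alpha^*$ of the best listed strategy's reward that can be reached on all networks in time polynomial in $K/l$ and $\ln S$. Independent placement of radios attains this fraction, even with switching costs. For lists of size up to $\exp(C^{1/3}/\ln^4C)$, any larger fraction can cost as much as testing every strategy, up to logarithmic factors.

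The exhaustive-search bound uses a number of channels exponential in $S$. It therefore does not exclude algorithms above the threshold whose learning time also depends polynomially on $K$, or on $\ln K$. When all $l$-subsets are listed, our lower bound is quadratic in $K$. We leave open whether a fixed ratio above $\alpha^*$ can be reached there in time polynomial in $K$, uniformly in $l$.
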